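# Sharp Rates for FISTA with Adaptive Backtracking at a Fixed Extrapolated Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grillo, Helou and Santos proposed an inexact FISTA whose line search may enlarge the step size by a factor $1+\vartheta_k$ at iteration $k$ and never reevaluates the gradient. They proved the rate $O(1/k^2)$ for summable $\{\vartheta_k\}$. We determine how far this hypothesis can be relaxed. For bounded $\{\vartheta_k\}$, the rate holds on every solvable convex problem if and only if the sums $\sum_{k=n}^{2n-1}\vartheta_k$ are bounded. Otherwise it fails, with exact steps, on a single smooth function of two variables.

For $\vartheta_k$ of order $k^{-p}$, $0\le p\le1$, the worst-case error of the $N$-th iterate has order $N^{-2p}$. If also $\{\vartheta_k\}$ is nonincreasing and the step parameter is $\tau=1$, that of the best iterate has order $N^{-1-p}$. For $\tau=1$ and the classical acceptance test, the best last-iterate exponent over all prescribed nonnegative momentum sequences is $\max\{1,2p\}$. Our planar example also disproves the stationarity rate $o(k^{-3/2})$ stated for summable $\{\vartheta_k\}$: the correct rate is $o(1/k)$.

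**Keywords:** Accelerated Methods, Backtracking, Lower Bounds

## 1. Introduction

We study methods for the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+\phi(x)\} \tag{1}$$

under the following hypothesis.

**Assumption 1.** *The function $f$ is convex and $L_f$-smooth, $\phi$ is proper, closed and convex, and $F$ has a minimizer $x_*$.*

The backtracking rule of FISTA [1] can only shorten the step. The rules in [4, 11] can also lengthen it, but they recompute the extrapolated point and its gradient after each rejection. Building on the relative error rule of [2], Grillo, Helou and Santos [7] avoid this cost. They multiply the last accepted step by $1+\vartheta_k$ and backtrack with the extrapolated point held fixed. We call $\{\vartheta_k\}\subset\mathbb R_+$ the *schedule*.

The bound of [7] on $F(x_k)-F(x_*)$ has order $k^{-2}\prod_{j<k}(1+\vartheta_j)$. It gives $O(1/k^2)$ for summable schedules, gives $O(k^{c-2})$ for $\vartheta_k=c/k$, and diverges for $\vartheta_k=k^{-p}$ with $p<1$. A summable schedule lets the step grow only by a bounded factor over the entire run. It is therefore natural to ask which part of this restriction is needed.

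Other methods carry similar restrictions. Summable increases are used in [10], while the basic line-search-free rule of [9] and the rule of [15] allow factors $1+O(1/k)$. Borodich and Kovalev [3] obtain geometric growth with weights that depend on past steps, and they point to prescribed weights as the obstacle in earlier analyses. These works prove upper bounds. We know of no earlier lower bound in terms of the schedule.

**Contributions.** Our results concern the method of [7], recalled as Algorithm 1 below.

(i) The momentum parameters $t_k$ depend only on the schedule. For every schedule, the last and the best iterate have errors $O(1/t_N^2)$ and $O(1/\sum_{k\le N}t_k)$, respectively (Theorem 1).

(ii) The first bound is sharp for every bounded schedule, and no rate $\omega_k/t_k^2$ with $\omega_k\to0$ holds on all fixed problems (Theorem 2 and Corollary 2). For bounded schedules, $O(1/k^2)$ holds on every problem exactly when

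$$\sup_{n\ge1}\ \sum_{k=n}^{2n-1}\vartheta_k<\infty. \tag{2}$$

The same example refutes the stationarity rates (32) and (42) of [7].

(iii) The second bound is sharp for every nonincreasing schedule when $\tau=1$ (Theorem 3).

(iv) Changing the momentum cannot remove the restriction. For a bounded schedule, $\tau=1$ and the classical test, any prescribed nonnegative momentum sequence with worst-case error $o(1/t_N^2)$ has worst-case error at least of order $1/N$ (Theorem 4).

The lower bounds in these theorems use exact steps, $\phi=0$ and two variables.

Several ingredients have precedents. The surplus in a telescoping sum is exploited in [5]. Slow convergence on one fixed function is obtained from widely separated scales in [12], and from blocks of constant gradient in [16], which treats function values of a fixed-step accelerated method. Section 3 adds to such blocks a control of the line search and a sequence of collisions that produce large gradients. For the last gradient norm of the fixed-step accelerated method, a worst case of order $1/N$ was observed numerically in [13], with functions depending on $N$. Cycles serve as counterexamples in [6], and the overshoot argument that opens the proof of Theorem 4 is in the spirit of [8, 14].

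## 2. Convergence for arbitrary schedules

Put $q_0:=1$, $q_k:=1+\vartheta_k$ and $Q(m,k):=\prod_{i=m}^{k-1}q_i$. We write

$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad d_k:=x_k-x_{k-1}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants independent of the iteration.

**Algorithm 1** ([7]). Take $x_0\in\mathbb R^n$, $\tau\in(0,1]$, $L_0>0$, $\eta>1$ and $\bar\delta_0\ge0$. Set $y_1=x_0$ and $t_1=1$. For $k\ge1$:

1. For $r=0,1,\dots$, set $L_k=\eta^rL_{k-1}/q_{k-1}$ and $\rho_k=\tau/L_k$, and find $(x_k,v_k,\epsilon_k)$ with
$$g_k:=v_k+\frac{y_k-x_k}{\rho_k}\in\nabla f(y_k)+\partial_{\epsilon_k}\phi(x_k), \tag{3}$$
$$\frac{\rho_k}2\|v_k\|^2+\epsilon_k\le\frac12\Big(\frac1{\rho_k}-L_k-\alpha_k\Big)\|x_k-y_k\|^2+\frac{L_k}{t_k^2}\bar\delta_{k-1}. \tag{4}$$
Stop at the first $r$ for which $\Delta_a^k+w_k(\Delta_b^k+\Delta_c^k)\ge0$.

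2. Set
$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2/q_k}}2,\qquad \beta_k=\frac{t_k-1}{t_{k+1}},\qquad y_{k+1}=x_k+\beta_kd_k-\frac{t_k\rho_k}{t_{k+1}}v_k.$$

3. Choose $\bar\delta_k\in[0,\,t_k^2\Delta^k/L_k]$, where $\Delta^k:=\Delta_a^k+(1-1/t_k)(\Delta_b^k+\Delta_c^k)$.

Here $\partial_\epsilon$ is the $\epsilon$-subdifferential, $\alpha_k\in[0,(1-\tau)L_k/\tau]$, and

$$\Delta_a^k:=\tfrac{L_k}2\|x_k-y_k\|^2-D_f(x_k,y_k),\qquad \Delta_b^k:=D_f(x_{k-1},y_k)\ge0,$$
$$\Delta_c^k:=\phi(x_{k-1})-\phi(x_k)-\langle g_k-\nabla f(y_k),x_{k-1}-x_k\rangle+\epsilon_k\ge0.$$

Terms with zero weight are omitted. Both the *relaxed test* $w_k=1-1/t_k$ and the *classical test* $w_k=0$ appear in [7], and we allow either unless stated otherwise. Every trial with $L_k\ge L_f$ is accepted, so $L_k\le\bar L:=\max\{L_0,\eta L_f\}$.

**Definition 1** (Exact runs). *A run is exact if $\phi=0$ and $v_k$, $\epsilon_k$, $\bar\delta_k$ always vanish.*

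Exact runs satisfy (3) and (4) for every admissible $\alpha_k$. They take the form

$$x_k=y_k-\rho_kg_k,\qquad y_{k+1}=x_k+\beta_kd_k, \tag{5}$$

where $g_k=\nabla f(y_k)$, $\rho_0=\tau/L_0$, and $\rho_k$ is the first of the trial steps $\rho=q_{k-1}\rho_{k-1}\eta^{-r}$ for which

$$D_f(y_k-\rho g_k,y_k)-w_kD_f(x_{k-1},y_k)\le\frac{\tau\rho}2\|g_k\|^2. \tag{6}$$

Let $W_N$ be the supremum of

$$\frac{f(x_N)-f(x_*)}{\max\{L_f,L_0\}\,\|x_0-x_*\|^2}$$

over exact runs in $\mathbb R^2$ with $x_0\neq x_*$. Define $W_N^{\min}$ likewise, with $\min_{1\le k\le N}f(x_k)$ in place of $f(x_N)$. Multiplying $f$ and $L_0$ by the same positive number leaves the iterates unchanged, so we may normalize $L_0$ freely.

The sequence $\{t_k\}$ does not depend on the outcome of the line search. It satisfies

$$q_kt_{k+1}(t_{k+1}-1)=t_k^2,\qquad \frac12+\frac{t_k}{\sqrt{q_k}}\le t_{k+1}\le1+\frac{t_k}{\sqrt{q_k}},\qquad 1\le t_k\le k. \tag{7}$$

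With $t_0:=0$, the first identity telescopes to

$$\sum_{i=m+1}^kQ(m,i)\,t_i=Q(m,k)\,t_k^2-t_m^2\qquad(0\le m\le k). \tag{8}$$

**Lemma 1.**

(a) *$\inf_kt_k/k>0$ if and only if $\sup_nQ(n,2n)<\infty$, that is, if and only if (2) holds.*

(b) *If $\vartheta_k\asymp k^{-p}$ with $p\in[0,1]$, then $t_k\asymp k^p$. If $k\vartheta_k\to\infty$, then $t_k=o(k)$.*

(c) *If the schedule is bounded, then $t_{k+1}\asymp t_k$, and there is $\underline\beta\in(0,1)$ with $\underline\beta\le\beta_k\lesssim1$ for $k\ge2$.*

(d) *If the schedule is nonincreasing, then $\beta_k$ converges to a limit in $[0,1]$.*

*Proof.* Unrolling (7) gives $\frac12\Theta_k\le t_k\le\Theta_k$, where $\Theta_k:=\sum_{j=1}^kQ(j,k)^{-1/2}$.

(a) If $Q(n,2n)$ is bounded, the terms with $j\ge k/2$ give $\Theta_k\gtrsim k$. Conversely, (7) gives

$$Q(n,2n)=\frac{t_n^2}{t_{2n}^2}\prod_{i=n+1}^{2n}\Big(1-\frac1{t_i}\Big)^{-1},$$

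which is bounded if $t_k\asymp k$. The equivalence with (2) follows from $1+\sum\vartheta_k\le\prod q_k\le\exp\sum\vartheta_k$.

(b) If $\vartheta_k\asymp k^{-p}$, then $\log Q(j,k)\gtrsim(k-j)k^{-p}$ for $1\le j\le k$, and the reverse estimate holds for $j\ge k/2$. Hence $\Theta_k\asymp k^p$.

If $k\vartheta_k\to\infty$ and $M>0$, then eventually $\sqrt{q_k}\ge1+M/k$. By (7), this implies $t_{k+1}\le\max\{t_k,2+k/M\}$. Hence $\limsup t_k/k\le1/M$.

(c) We have $\inf_{k\ge2}t_k>1$, and (7) gives $t_k/\sqrt{q_k}\le t_{k+1}\le t_k+1$.

(d) The formula for $t_{k+1}$ increases with $t_k$ and decreases with $q_k$. Since $t_2>t_1$, induction shows that $t_k$ increases to some $t\le\infty$. As $t_k\le t_{k+1}\le t_k+1$, we get $\beta_k\to1-1/t$. □

**Theorem 1.** *Let Assumption 1 hold and put $E_0:=\frac1{2\tau}\|x_0-x_*\|^2+\bar\delta_0$. For every schedule, every run of Algorithm 1 satisfies*

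$$F(x_N)-F(x_*)\le\frac{\bar LE_0}{t_N^2},\qquad \min_{1\le k\le N}F(x_k)-F(x_*)\le\frac{\bar LE_0}{\sum_{k=1}^Nt_k}. \tag{9}$$

*Proof.* We first rederive the one-step estimate of [7, Lemmas 2 and 3]. The definitions give

$$F(x_{k-1})-F(x_k)=\langle g_k,x_{k-1}-x_k\rangle-\epsilon_k-\tfrac{L_k}2\|x_k-y_k\|^2+\Delta_a^k+\Delta_b^k+\Delta_c^k.$$

Moreover,

$$\langle g_k,y_k-x_k\rangle=\tfrac{\rho_k}2\|g_k\|^2+\tfrac1{2\rho_k}\|x_k-y_k\|^2-\tfrac{\rho_k}2\|v_k\|^2.$$

Thus (4) yields

$$F(x_{k-1})-F(x_k)\ge\langle g_k,x_{k-1}-y_k\rangle+\tfrac{\rho_k}2\|g_k\|^2-\tfrac{L_k}{t_k^2}\bar\delta_{k-1}+\Delta_a^k+\Delta_b^k+\Delta_c^k. \tag{10}$$

By convexity and (3), the same inequality holds with $x_*$ in place of $x_{k-1}$ and without $\Delta_b^k+\Delta_c^k$.

Put $z_0:=x_0$ and $z_k:=t_k(x_k-\rho_kv_k)-(t_k-1)x_{k-1}$. Step 2 gives

$$t_ky_k=(t_k-1)x_{k-1}+z_{k-1},\qquad z_k=z_{k-1}-t_k\rho_kg_k. \tag{11}$$

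Let $e_k:=F(x_k)-F(x_*)$, $A_k:=\rho_kt_k^2$ and $A_k':=\rho_kt_k(t_k-1)$. Multiply (10) by $A_k'$, multiply its version at $x_*$ by $\rho_kt_k$, and add. By (11) and step 3,

$$A_k'e_{k-1}-A_ke_k\ge\tfrac12\|z_k-x_*\|^2-\tfrac12\|z_{k-1}-x_*\|^2+\tau(\bar\delta_k-\bar\delta_{k-1}).$$

Since $A_1'=0$, summation gives

$$A_Ne_N+\sum_{k=1}^{N-1}(A_k-A_{k+1}')e_k\le\tau E_0.$$

All coefficients on the left are nonnegative, by (7) and $\rho_{k+1}\le q_k\rho_k$. Their sum is $\sum_{k\le N}\rho_kt_k$. Both bounds now follow from $\rho_k\ge\tau/\bar L$. □

## 3. The last iterate on a fixed problem

In this section the schedule is bounded and $L_0=1$. Implied constants depend only on $\tau$, $\eta$ and $\sup_k\vartheta_k$. We write $x=(x^{(1)},x^{(2)})$ and read inequalities between vectors coordinatewise.

The iterates will follow a path that resembles a convex polygon. Along each side, a tiny constant gradient builds up velocity. At the end of the side, a change of slope makes the line search return a step of order one. The iterates then graze a wall for two iterations, and no other iterate touches that wall. We prescribe the trajectory first and construct $f$ afterwards.

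### 3.1. The trajectory

Let $\sigma\in(0,1/2]$ be a small constant, and let $0=m_0<m_1<\cdots$ be integers. *Stage $j$* consists of the iterations $m_{j-1}<k\le m_j$. Define

$$\kappa_j:=4^{-j},\qquad S_j:=\sum_{k=m_{j-1}+1}^{m_j-1}Q(m_{j-1},k)\,t_k,$$
$$P_j:=\frac{\kappa_j}{S_j}(1,\kappa_j),\qquad n_j:=(-(1-\sigma)\kappa_j,\,1),\qquad \mathcal C_j:=\{x:0\le\kappa_jx^{(1)}\le x^{(2)}\}.$$

The cones $\mathcal C_j$ increase with $j$, and $\langle n_j,\cdot\rangle\ge0$ on $\mathcal C_j$. With $S_0:=0$, we require

$$m_j\ge m_{j-1}+4,\qquad S_j\ge S_{j-1},\qquad \frac{m_{j-1}}{m_j}\le\sigma^2\kappa_j^2,\qquad \frac{t_{m_j}}{S_j}\le\sigma^2\kappa_j. \tag{12}$$

Given its predecessors, every sufficiently large $m_j$ satisfies (12). Indeed, $S_j\to\infty$ as $m_j\to\infty$, while (7) and (8) give $t_{m_j}\le1+(S_j+t_{m_{j-1}}^2)^{1/2}$. Notice that $P_{j+1}\le P_j/4$.

Starting from $y_1=x_0=0$, define a trajectory by (5) with the following data. In stage $j$ we take $g_k=-P_j$, except at the *contact iterations*, where

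$$g_{m_j+1}=g_{m_j+2}=-P_{j+1}+\gamma_jn_j\qquad(j\ge1).$$

The numbers $\gamma_j>0$ are chosen in Lemma 2.

We take $\rho_k=q_{k-1}\rho_{k-1}$ unless $k=m_j$. For $k=m_j$, define the convex function

$$R_j(x):=\sum_{i=1}^2\int_0^{(x^{(i)}-y_{m_j}^{(i)})_+}\min\{s,\,P_j^{(i)}-P_{j+1}^{(i)}\}\,ds,$$

and let $\rho_{m_j}$ be the first trial step for which

$$R_j(y_{m_j}+\rho P_j)\le\frac{\tau\rho}2\|P_j\|^2. \tag{13}$$

The left side lies between $(\frac34\rho-\frac9{32})\|P_j\|^2$ and $\frac12\rho^2\|P_j\|^2$. So (13) holds for $\rho\le\tau$ and fails for $\rho>2$. By induction,

$$\rho_k\ge\tau/\eta\quad\text{for all }k,\qquad \rho_{m_j}\le2\quad\text{for all }j. \tag{14}$$

Put $a_k:=t_k\rho_k$. By (12) and (14),

$$\sum_{k\text{ in stage }j}a_k=\rho_{m_{j-1}}S_j+t_{m_j}\rho_{m_j}\le4S_j. \tag{15}$$

**Lemma 2.** *If $\sigma$ is small enough, there are $\gamma_j,H_j>0$ such that, for each $j\ge1$ and $m=m_j$:*

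(a) *$d_k\in\mathcal C_j$ and $y_{k+1}-y_k\in\mathcal C_j$ for $1\le k\le m$;*

(b) *$d_{m+1}\ge P_j$ and $\beta_md_m\ge P_j$;*

(c) *$\beta_m\langle n_j,d_m\rangle\ge\langle n_j,d_{m+1}\rangle=2H_j$ and $\langle n_j,d_{m+2}\rangle=-H_j$;*

(d) *$\gamma_j\|n_j\|^2\lesssim H_j$ and $\|g_{m+1}\|\gtrsim\sigma\kappa_j^2/t_{m+1}$.*

*Moreover, $\sum_ka_k\|g_k\|\lesssim1$.*

*Proof.* With $d_0:=0$, we have

$$d_k=\beta_{k-1}d_{k-1}-\rho_kg_k,\qquad y_{k+1}-y_k=\beta_kd_k-\rho_kg_k. \tag{16}$$

Hence (a) holds for $j=1$. Suppose that $\gamma_1,\dots,\gamma_{j-1}>0$ have been chosen and that (a) holds for $j$. We prove (b)–(d) for $j$ and (a) for $j+1$. The vectors $u_k:=t_kd_k$ satisfy $u_1=-a_1g_1$ and

$$u_{k+1}=(1-1/t_k)u_k-a_{k+1}g_{k+1}. \tag{17}$$

*Size of the velocity.* For $m_{j-1}<k<m$, put $\Sigma_k:=\sum_{i=m_{j-1}+1}^ka_i$. We claim that $u_k^{(1)}\ge\frac12P_j^{(1)}\Sigma_k$. Throughout stage $j$ we have $-g_k^{(1)}\ge P_j^{(1)}$, so the claim holds at the first index.

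If $k+1<m$, then (8) and (7) give $\Sigma_k/t_k\le a_k\le a_{k+1}$. The claim for $k$ and (17) therefore imply

$$u_{k+1}^{(1)}\ge\tfrac12P_j^{(1)}(\Sigma_k-a_{k+1})+P_j^{(1)}a_{k+1}=\tfrac12P_j^{(1)}\Sigma_{k+1}.$$

This proves the claim. Since $\Sigma_{m-1}=\rho_{m_{j-1}}S_j$, we obtain from Lemma 1(c) and (12) that

$$V:=d_m^{(1)}\ge\underline\beta\,d_{m-1}^{(1)}\gtrsim\frac{\kappa_j}{t_m},\qquad \|P_{j+1}\|\le\|P_j\|\lesssim\sigma^2\kappa_jV. \tag{18}$$

*Direction of the velocity.* Put $\pi_k:=u_k^{(2)}-\kappa_ju_k^{(1)}$, which is nonnegative for $k\le m$ by (a). If $j=1$, it vanishes.

Let $j\ge2$. The contact terms only decrease $u_k^{(2)}$, so (15) and (17) give

$$\pi_{m_{j-1}}\le u_{m_{j-1}}^{(2)}\le4\sum_i\kappa_i^2<1.$$

The vector $(-\kappa_j,1)$ is orthogonal to $P_j$ and has positive inner product with $n_{j-1}$. Hence $\pi_{k+1}\le(1-1/t_k)\pi_k\le(1-1/k)\pi_k$ for $m_{j-1}\le k<m$. It follows that $\pi_m\le m_{j-1}/m\le\sigma^2\kappa_j^2$. By (18), for small $\sigma$,

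$$\kappa_jV\le d_m^{(2)}\le(1+\sigma)\kappa_jV,\qquad \nu:=\langle n_j,d_m\rangle\in[\sigma\kappa_jV,\,2\sigma\kappa_jV]. \tag{19}$$

*The contact.* Define

$$H_j:=\frac{\beta_m\nu}{2+(1+2\beta_{m+1})/q_{m+1}},\qquad \Gamma:=\frac{(1+2\beta_{m+1})H_j}{\rho_{m+2}},\qquad \gamma_j:=\frac{\Gamma+\langle n_j,P_{j+1}\rangle}{\|n_j\|^2}.$$

By (14), both $\rho_{m+1}$ and $\rho_{m+2}$ have order one. Thus $H_j\asymp\Gamma\asymp\sigma\kappa_jV$. The number $\langle n_j,P_{j+1}\rangle$ is negative and is $O(\sigma^2\kappa_jV)$ by (18). So $0<\gamma_j\|n_j\|^2\le\Gamma$ for small $\sigma$.

By construction, $\langle n_j,g_{m+1}\rangle=\langle n_j,g_{m+2}\rangle=\Gamma$. With (18) this gives (d). With (16) it gives (c), because

$$\beta_m\nu-\rho_{m+1}\Gamma=2H_j,\qquad 2\beta_{m+1}H_j-\rho_{m+2}\Gamma=-H_j.$$

By (16), each of the vectors $d_{m+1}$, $d_{m+2}$, $y_{m+2}-y_{m+1}$ and $y_{m+3}-y_{m+2}$ equals $\lambda d_m+O(\sigma\kappa_jV)$ for some $\lambda\asymp1$. For small $\sigma$, its first coordinate lies in $[\lambda V/2,2\lambda V]$, and by (19) its second coordinate is at least $\lambda\kappa_jV/2$. These vectors therefore lie in $\mathcal C_{j+1}$, and (b) follows from (18).

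In the rest of stage $j+1$ we have $-g_k=P_{j+1}\in\mathcal C_{j+1}$, so (16) gives (a) for $j+1$. None of the restrictions on $\sigma$ depends on $j$ or on the integers $m_i$.

*Summability.* Put $I_j:=\sum_{k\le m_j}a_k\|g_k\|$. By (17), $t_mV\le I_j$, and hence $(a_{m+1}+a_{m+2})\gamma_j\|n_j\|\lesssim\kappa_jI_j$. By (15),

$$I_1\le8\kappa_1,\qquad I_{j+1}\le(1+O(\kappa_j))I_j+8\kappa_{j+1}.$$

Since $\sum_j\kappa_j<\infty$, we conclude that $I_j\lesssim1$. □

### 3.2. The objective function

Fix $\sigma$ as in Lemma 2.

**Lemma 3.** *The trajectory is the exact run of Algorithm 1, under either test, on a convex $f:\mathbb R^2\to\mathbb R$ that has $L_f\lesssim1$ and a minimizer with $\|x_*\|\lesssim1$.*

*Proof.* Define the walls

$$\ell_j(x):=\gamma_j\big(\langle n_j,x-x_{m_j}\rangle-(1-\underline\beta)H_j\big),\qquad \ell:=\sup\{0,\ell_1,\ell_2,\dots\}.$$

By Lemma 2(d), there is a constant $\Lambda$ with $\gamma_j\|n_j\|^2\le\Lambda\underline\beta H_j$ for all $j$. Put

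$$M(x):=\min_z\Big\{\ell(z)+\frac\Lambda2\|z-x\|^2\Big\},\qquad f(x):=-\langle P_1,x\rangle+\sum_jR_j(x)+M(x).$$

*The functions $R_j$.* By Lemma 2(a), the points $x_k$ with $k<m_j$ and $y_k$ with $k\le m_j$ are at most $y_{m_j}$. There $R_j$ and $\nabla R_j$ vanish. By (a) and (b), the points $x_k,y_k$ with $k>m_j$ are at least $y_{m_j}+P_j$. There $\nabla R_j=P_j-P_{j+1}$.

In particular, in each coordinate the intervals on which different $R_j$ have positive curvature do not overlap. Since $R_j(0)=0$ and $\sum_j\|P_j\|<\infty$, the sum $\sum_jR_j$ is finite, convex and $1$-smooth.

*The walls.* Let $m=m_j$. We distinguish three ranges of $k$.

- For $k\le m$, both $x_m-x_k$ and $x_m-y_k$ lie in $\mathcal C_j$. Hence $\ell_j\le0$ at $x_k$ and $y_k$.
- At $y_{m+1},x_{m+1},y_{m+2},x_{m+2}$, Lemma 2(c) shows that $\langle n_j,\cdot-x_m\rangle$ is at least $2H_j$, $2H_j$, $2H_j$, $H_j$, respectively. Hence $\ell_j\ge\gamma_j\underline\beta H_j$ at these points.
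- We have $\langle n_j,y_{m+3}-x_m\rangle=(1-\beta_{m+2})H_j$, so $\ell_j(y_{m+3})\le0$. For $k\ge m+3$ we have $\langle n_j,g_k\rangle>0$, because $\langle n_j,P_i\rangle<0<\langle n_j,n_i\rangle$ for $i>j$. By (c) and (16), also $\langle n_j,d_k\rangle<0$. Thus $\ell_j$ decreases along $y_{m+3},x_{m+3},y_{m+4},\dots$

By Lemma 2 and (14), the $\gamma_j$ are bounded. Since $\ell_j(0)\le0$, the function $\ell$ is finite and convex, and its Moreau envelope $M$ is convex and $\Lambda$-smooth.

At points of noncontact iterations, $\ell=0=\min\ell$, so $\nabla M=0$. If $x$ is one of the four contact points of wall $j$, put $x':=x-\gamma_jn_j/\Lambda$. Then $\ell_j(x')\ge0$, while $\ell_i(x')\le\ell_i(x)\le0$ for $i\ne j$. Hence $\gamma_jn_j\in\partial\ell(x')$, which means that $\nabla M(x)=\gamma_jn_j$.

*The line search.* We have shown that $\nabla f(y_k)=g_k$ for all $k$, and that $\nabla f(x_k)=g_k$ unless $k$ is some $m_j$. The Bregman divergence of a convex function vanishes between points with equal gradients. So the first trial passes (6) unless $k$ is some $m_j$.

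For $k=m_j$, the same fact gives $D_f(x_{k-1},y_k)=0$. Moreover, $D_f(x,y_k)\ge R_j(x)$ for all $x$. Equality holds at $x=x_k$, because $f-R_j$ has the same gradient at $x_k$ and $y_k$. Thus (6) and (13) select the same step.

*A minimizer.* By (11) and Lemma 2, $\|z_k\|\lesssim1$. Since $x_k=(1-1/t_k)x_{k-1}+z_k/t_k$, also $\|x_k\|\lesssim1$. The nondecreasing sequence $\{x_k\}$ thus has a limit $x_*$. As $x_{m_j-1}\le y_{m_j}\le x_{m_j}$, we get $\nabla f(x_*)=\lim_j\nabla f(y_{m_j})=0$. □

**Theorem 2.** *Fix a bounded schedule, $\tau\in(0,1]$, $\eta>1$, $L_0>0$ and either test. There are $c,C>0$ with the following property. Choose $N_1<N_2<\cdots$ successively, each an arbitrary sufficiently large integer given its predecessors. Then there is a convex $C$-smooth $f:\mathbb R^2\to\mathbb R$, with a minimizer satisfying $\|x_*\|\le C$, whose exact run from $x_0=0$ obeys*

$$\min\Big\{\|\nabla f(x_k)\|,\ \|x_k-y_k\|,\ \sqrt{f(x_k)-f(x_*)}\Big\}\ge\frac{c\,16^{-j}}{t_k}\qquad\text{for }k=N_j,\ j\ge1. \tag{20}$$

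*In particular, $W_N\asymp1/t_N^2$ as $N\to\infty$.*

*Proof.* Normalize $L_0=1$, take $m_j=N_j-1$, and apply Lemma 3. For $k=N_j$ we have

$$\nabla f(x_k)=g_k,\qquad \|x_k-y_k\|=\rho_k\|g_k\|,\qquad f(x_k)-f(x_*)\ge\frac{\|g_k\|^2}{2L_f}.$$

Lemma 2(d) and (14) give (20). The choice $N_1=N$ gives the lower bound on $W_N$, and Theorem 1 gives the upper bound. □

**Corollary 1.** *For a bounded schedule, the following are equivalent:*

(a) *every run of Algorithm 1 under Assumption 1 satisfies $F(x_k)-F(x_*)=O(1/k^2)$;*

(b) *every exact run in $\mathbb R^2$ does so, with a constant that may depend on the run;*

(c) *condition (2) holds.*

*For a nonincreasing schedule, they are equivalent to $\vartheta_k=O(1/k)$.*

*Proof.* Theorem 1 and Lemma 1(a) show that (c) implies (a), and (a) implies (b). If (c) fails, then $\liminf t_k/k=0$. Choose $N_j$ with $t_{N_j}/N_j\le32^{-j}$. Then (20) contradicts (b). For a nonincreasing schedule, the sum in (2) lies between $n\vartheta_{2n}$ and $n\vartheta_n$. □

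**Corollary 2.** *For every bounded schedule and every positive sequence $\omega_k\to0$, there is an exact run in $\mathbb R^2$ along which the three sequences*

$$\frac{t_k\|\nabla f(x_k)\|}{\omega_k},\qquad \frac{t_k\|x_k-y_k\|}{\omega_k},\qquad \frac{t_k^2(f(x_k)-f(x_*))}{\omega_k}$$

*are unbounded.*

*Proof.* Choose $N_j$ with $\omega_{N_j}\le512^{-j}$ in Theorem 2. □

For a constant positive schedule, $t_k$ is bounded. In that case no rate, however slow, holds for the last iterate on all fixed problems.

**Remark 1** (Stationarity). Suppose that the schedule is summable, $\tau<1$ and $\inf_k\alpha_k>0$. Corollaries 1 and 3 of [7] state that $\|x_k-y_k\|$ and $\|s_k\|$ are $o(k^{-3/2})$, where $s_k=g_k+\nabla f(x_k)-\nabla f(y_k)$. The second statement assumes a restriction on $\bar\delta_k$ that allows $\bar\delta_k=0$.

Exact runs meet these hypotheses and have $s_k=\nabla f(x_k)$. Since $t_k\le k$, Corollary 2 with $\omega_k=k^{-1/2}$ disproves both statements. The proof in [7] infers that the terms of the convergent series $\sum k^2\|x_k-y_k\|^2$ are $o(1/k)$, which would need monotonicity.

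The convergence of this series does give $\|x_k-y_k\|=o(1/k)$, and the proof of [7, Corollary 3] then gives $\|s_k\|=o(1/k)$. By Corollary 2, neither can be replaced by $O(\omega_k/k)$ for any $\omega_k\to0$. The function value rate of [7] is unaffected. Our example uses the freedom of the line search to accept steps longer than $1/L_f$.

## 4. The best iterate and other momentum sequences

In this section we take $\tau=1$ and study (5)–(6) with an arbitrary sequence $\beta_k\ge0$ and weights $w_k\in[0,1]$. The momentum is *prescribed*: it may depend on the schedule, but not on $f$ or on the horizon. The quantities $W_N$ and $W_N^{\min}$ refer to this scheme, while $t_k$ keeps its meaning from Section 2. Put

$$\chi_1:=1,\qquad \chi_{k+1}:=1+\beta_k\chi_k,\qquad B_N:=\sum_{k=1}^N\chi_k.$$

Thus $B_N$ is the distance traveled with unit steps on a unit slope.

### 4.1. Keeping the step size bounded

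To slow down all iterates, we must make the line search reject every long step. We do this with a second coordinate that oscillates across a narrow channel.

**Proposition 1.** *Let $\tau=1$, and let the schedule and $\eta>1$ be arbitrary. If $\beta_k\ge0$ and $\beta_k\to\beta\in[0,1]$, then $W_N^{\min}\gtrsim1/B_N$.*

*Proof.* If the schedule is summable, normalize $L_0$ so that all trial steps are at most $1$. Take $f(x)=-x^{(1)}+\frac12(x^{(1)}-2B_N)_+^2$ and $x_0=0$. Then $x_k^{(1)}\le B_N$ for $k\le N$, and the claim follows.

Assume now that the schedule is not summable. We construct $f(x)=\psi(x^{(1)})+h(x^{(2)})$.

*Parameters.* Put $\xi:=1/(1+2\beta)$ and $b:=1+\xi\in[4/3,2]$. For $\lambda\in[1,\eta]$, let

$$\Phi_1(\lambda):=b^2\lambda^2-2b(2-b)\lambda,\qquad \Phi_2(\lambda):=2b^2\Big(1-\frac1\eta\Big)\lambda+b\Big(b-\frac{2(2-b)}\eta\Big)\lambda^2.$$

Since $b\ge2(2-b)$, both functions are nonnegative and increasing. If $b\eta\le2$, then

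$$\Phi_2(1)-\Phi_1(\eta)=\frac{b(\eta-1)}\eta\big(4(\eta+1)-b\eta(\eta+3)\big)\ge\frac{2b(\eta-1)^2}\eta>0.$$

We can therefore fix $\varepsilon>0$ such that

$$\varepsilon^2>\Phi_1(\eta),\qquad\text{and}\qquad \varepsilon^2<\Phi_2(1)\ \text{ if }b\eta\le2. \tag{21}$$

We then choose, in this order, $G\in(0,b)$ close to $b$, a large integer $k_0$, a large $\Lambda$, and a large $E\ge\varepsilon$. None of them depends on $N$.

Normalize $L_0$ so that $\rho_0=1/Q(0,k_0)$. The intended steps are $\rho_k=1/Q(k,k_0)$ for $k\le k_0$. For $k>k_0$, the intended step is the first trial that does not exceed $1$, so that $\rho_k\in(1/\eta,1]$.

*The second coordinate.* Let $h_0(s):=G(|s|-\xi)_+$ on $[-1,1]$ and $h_0:=\infty$ elsewhere. Let

$$h(s):=\min_z\Big\{h_0(z)+\frac\Lambda2(z-s)^2\Big\}.$$

This function is even, convex and $\Lambda$-smooth, and

$$h(s)\ge G(|s|-\xi)-\frac{G^2}{2\Lambda},\qquad h(s)\ge\frac\Lambda2(|s|-1)_+^2. \tag{22}$$

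Every $\zeta\ge G$ belongs to $\partial h_0(1)$, so

$$h'(1+\zeta/\Lambda)=\zeta,\qquad h(1+\zeta/\Lambda)=G(2-b)+\frac{\zeta^2}{2\Lambda}. \tag{23}$$

We look for an orbit of the form

$$x_k^{(2)}=(-1)^{k+1}\xi_k,\qquad y_k^{(2)}=(-1)^k\Big(1+\frac{\zeta_k}\Lambda\Big),\qquad \zeta_k:=\frac{1+\xi_k}{\rho_k-1/\Lambda}.$$

Put $\beta_0:=0$. If all $\zeta_k\ge G$, then by (23) the equations (5) and $y_1=x_0$ reduce in this coordinate to

$$\xi_k=\frac1{1+\beta_k}\Big(1-\beta_k\xi_{k-1}+\frac{1+\xi_{k+1}}{\Lambda\rho_{k+1}-1}\Big),\qquad k\ge0. \tag{24}$$

If the last fraction is deleted, the solution $\{\xi_k^0\}$ lies in $(-1,1]$, does not depend on $k_0$, and converges to $\xi$. We have $\sup_k\beta_k/(1+\beta_k)<1$ and $\inf_k\rho_k>0$. So for large $\Lambda$ the right side of (24) is a contraction on bounded sequences, and its fixed point satisfies $\xi_k=\xi_k^0+O(1/\Lambda)$ uniformly in $k$.

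To check that $\zeta_k\ge G$, notice that $(1+\xi_k^0)/\rho_k\ge1+\xi_k^0>(G+b)/2$ outside a finite set of indices independent of $k_0$. On that set $1+\xi_k^0>0$, and $\rho_k\to0$ as $k_0\to\infty$ because the schedule is not summable. Hence all $\zeta_k\ge G$ for large $k_0$ and $\Lambda$.

*The first coordinate.* Let $N\ge k_0$. Define $x_k^{(1)}$ by (5), starting from $0$, with gradient $-E$ for $k\le k_0$ and $-\varepsilon$ afterwards. Then $y_k^{(1)}\le x_k^{(1)}\le EB_N$ for $k\le N$.

Put $X:=x_{k_0}^{(1)}$. Let $\psi'$ be continuous, equal to $-E$ up to $X-E/4$, affine on $[X-E/4,X]$, equal to $-\varepsilon$ on $[X,2EB_N]$, and of slope $1$ thereafter. Then $\psi$ is convex and $4$-smooth. Since $y_{k_0}^{(1)}=X-E$, it has the prescribed gradients.

For $k\le N$, the divergence $D_\psi(x_k^{(1)},y_k^{(1)})$ vanishes unless $k=k_0$, when it is at most $E^2/8$. Also, $D_\psi(x_{k-1}^{(1)},y_k^{(1)})=0$.

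*The line search.* Choose $E$ so that $D_h(x_k^{(2)},y_k^{(2)})\le\frac38\rho_kE^2$ for $k\le k_0$. At those iterations the first trial passes (6).

Let $k_0<k\le N$. Write $y=y_k^{(2)}$ and $\lambda=1/\rho_k$, and assume by symmetry that $k$ is even. For $\mu\ge1$, put

$$T(\mu,w):=\frac{2\lambda}\mu\Big(D_h(y-\mu\rho_k\zeta_k,y)-wD_h(x_{k-1}^{(2)},y)\Big)-\zeta_k^2.$$

By convexity, $T$ is nondecreasing in $\mu$, and it is nonincreasing in $w$. The step $\rho_k$ passes (6) if $T(1,0)\le\varepsilon^2$. Since $D_\psi\ge0$, every earlier trial fails if $T(\eta,1)>\varepsilon^2$.

Below, $o(1)$ denotes an error that our ordered choice of $G,k_0,\Lambda$ makes arbitrarily small, uniformly in $k>k_0$. We have

$$y=1+o(1),\qquad \zeta_k=b\lambda+o(1),\qquad h(y)=b(2-b)+o(1).$$

For $i\in\{k-1,k\}$, we also have $\xi_i=\xi+o(1)$ and

$$0\le h(\xi_i)\le h_0(\xi_i^0)+\tfrac\Lambda2(\xi_i-\xi_i^0)^2=o(1).$$

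Together with the first bound in (22), these relations give

$$\begin{aligned}
D_h(x_k^{(2)},y)&=b^2\lambda-b(2-b)+o(1),\\
D_h(x_{k-1}^{(2)},y)&=b(2-b)(\lambda-1)+o(1),\\
D_h(y-\eta\rho_k\zeta_k,y)&\ge b^2(\eta-1)-b(2-b)+\eta b^2\lambda+o(1).
\end{aligned}$$

Therefore $T(1,0)=\Phi_1(\lambda)+o(1)$ and $T(\eta,1)\ge\Phi_2(\lambda)+o(1)$. By (21), $T(1,0)<\varepsilon^2$, and $T(\eta,1)>\varepsilon^2$ if $b\eta\le2$.

If $b\eta>2$, the point $y-\eta\rho_k\zeta_k=1-\eta b+o(1)$ stays a positive distance from $[-1,1]$. The second bound in (22) then gives $T(\eta,1)>\varepsilon^2$ for large $\Lambda$. In both cases the line search returns the intended steps.

*The error.* The point $x_*=(2EB_N+\varepsilon,0)$ minimizes $f$, and $\|x_0-x_*\|\lesssim B_N$. For $k\le N$, we have $f(x_k)-f(x_*)\ge\varepsilon EB_N$. Since $L_f$ and $L_0$ do not depend on $N$, the claim follows for $N\ge k_0$. It extends to smaller $N$ because $W_N^{\min}$ is nonincreasing. □

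**Theorem 3.** *For Algorithm 1 with a nonincreasing schedule, $\tau=1$, any $\eta>1$ and either test,*

$$W_N^{\min}\asymp\frac1{\sum_{k=1}^Nt_k}.$$

*Proof.* Since $t_{k+1}\chi_{k+1}=t_{k+1}+(t_k-1)\chi_k$, induction gives $B_N+(t_N-1)\chi_N=\sum_{k\le N}t_k$. The lower bound follows from Lemma 1(d) and Proposition 1, and the upper bound from Theorem 1. □

### 4.2. Arbitrary prescribed momentum

**Theorem 4.** *Consider (5)–(6) with a bounded schedule, $\tau=1$, the classical test and any prescribed sequence $\beta_k\ge0$. If $W_N=o(1/t_N^2)$, then $\beta_k\to0$ and $W_N\ge W_N^{\min}\gtrsim1/N$.*

*Proof.* We use functions of one variable, extended trivially to $\mathbb R^2$. Let $X_k$, $d_k$ and $\rho_k$ be the iterates, increments and steps on the linear function $s\mapsto-s$, started at $0$. No trial is rejected, so

$$\rho_{k+1}=q_k\rho_k,\qquad d_{k+1}=\beta_kd_k+\rho_{k+1},\qquad d_k\ge\rho_k.$$

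Fix $k$ with $\beta_k>0$. For a large integer $r$, put $\Lambda:=\eta^{r-1/2}/\rho_{k+1}$ and

$$f(s):=-s+\frac\Lambda2(s-X_k)_+^2.$$

The first $k$ iterations on $f$ agree with those on the linear function. The minimizer is $x_*=X_k+1/\Lambda$, and $y_{k+1}=X_k+\beta_kd_k>x_*$.

Writing $g=f'(y_{k+1})$, we have $f(y_{k+1})-f(x_*)=g^2/(2\Lambda)$. The test demands a decrease of $\rho g^2/2$, so it holds exactly when $\rho\le1/\Lambda$. The accepted step is thus $\eta^{-1/2}/\Lambda$, and

$$f(x_{k+1})-f(x_*)=\frac\Lambda2(1-\eta^{-1/2})^2\Big(\beta_kd_k-\frac1\Lambda\Big)^2.$$

Letting $r\to\infty$, we obtain

$$W_{k+1}\ge\frac12(1-\eta^{-1/2})^2\Big(\frac{\beta_kd_k}{X_k}\Big)^2.$$

This is trivially true when $\beta_k=0$. The hypothesis now implies that $\omega_k:=t_{k+1}\beta_kd_k/X_k\to0$.

The ratios $Y_k:=X_k/\rho_k$ satisfy

$$Y_{k+1}=1+\Big(1+\frac{\omega_k}{t_{k+1}}\Big)\frac{Y_k}{q_k}.$$

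Choose $k_1$ such that $\omega_k\le1/4$ for $k\ge k_1$, and choose $K\ge4$ with $Y_{k_1}\le Kt_{k_1}$. If $k\ge k_1$ and $Y_k\le Kt_k$, then (7) gives $Y_k/q_k\le K(t_{k+1}-\frac12)$. Therefore

$$Y_{k+1}\le1+K\Big(t_{k+1}-\frac12\Big)+\frac K4\le Kt_{k+1}.$$

Hence $Y_k\le Kt_k$ for all $k\ge k_1$. Since $d_k\ge\rho_k$,

$$\beta_k\le\frac{\omega_kY_k}{t_{k+1}}\le K\omega_k\sqrt{q_k}\longrightarrow0.$$

Thus $\chi_k$ is bounded and $B_N=O(N)$. Proposition 1 completes the proof. □

**Corollary 3.** *In the setting of Theorem 4, if $k\vartheta_k\to\infty$, then no prescribed nonnegative momentum gives $W_N=O(1/N^2)$. If $\vartheta_k\asymp k^{-p}$ with $p\in[0,1]$, then some such momentum gives $W_N=O(N^{-\max\{1,2p\}})$, and none gives $W_N=o(N^{-\max\{1,2p\}})$.*

*Proof.* By Lemma 1(b), each excluded rate is both $o(1/t_N^2)$ and $o(1/N)$, which contradicts Theorem 4.

For $p\ge1/2$, Algorithm 1 attains the stated rate. For $p<1/2$, take $\beta_k=0$. The test then makes $f(x_k)$ nonincreasing, and with convexity it gives

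$$2\rho_k(f(x_k)-f(x_*))\le\|x_{k-1}-x_*\|^2-\|x_k-x_*\|^2.$$

Summing and using $\rho_k\ge1/\bar L$ yields $W_N\le\eta/(2N)$. □

## 5. Conclusions

Table 1 collects the rates for power schedules.

| Worst-case error | Sharp order | Further hypotheses |
|---|---|---|
| Last iterate of Algorithm 1 | $N^{-2p}$ | none |
| Best iterate of Algorithm 1 | $N^{-1-p}$ | nonincreasing schedule, $\tau=1$ |
| Last iterate, best prescribed nonnegative momentum | $N^{-\max\{1,2p\}}$ | exact runs, $\tau=1$, classical test |

Table 1: Rates for $\vartheta_k\asymp k^{-p}$, $0\le p\le1$.

Summability is not needed in the method of [7]. The choice $\vartheta_k=c/k$ keeps the rate $O(1/k^2)$ for every $c>0$ and lets the step grow like $k^c$. A nonincreasing schedule that is not $O(1/k)$ loses this rate on a fixed smooth problem in the plane.

The examples of Section 4 depend on $N$, and those of Proposition 1 use a tuned starting point, so they describe worst cases only. Theorem 4 does not cover momentum that reacts to the accepted steps. We also leave open whether another prescribed momentum sequence can improve the best-iterate rate of Theorem 3.
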